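# The Optimal Length of Mask-Conditional Prediction Sets: A Spectral Formula for Arbitrary Covariate Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set is mask-conditionally valid (MCV) if it has the nominal coverage under every pattern of missing covariates. In high dimension, typically no calibration row contains all the features visible in the test point, and it has not been known how short an MCV set can then be. We answer this question, distribution by distribution, for entries that are missing independently. Masking a covariate vector and re-imputing it defines a Markov chain. We prove that the shortest length attainable with a dimension-free sample size is the oracle length of the conditional density of the response, after removing the part that this chain forgets in one step. The formula allows any covariate law and holds at all but countably many missing rates. It covers all methods that calibrate on the columns visible in the test point, and all methods without restriction when the test point is complete or the features are independent. It yields a necessary and sufficient condition for attaining the oracle length. For independent features, $n$ rows give access to interactions up to order $\log n$, and to none beyond order $\log^2 n$. We also give a correction that has finite-sample MCV for any imputer and uses no likelihood ratio.

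## 1 Introduction

Conformal prediction (CP) turns a fitted model into prediction sets with finite-sample coverage (Vovk et al., 2005). With complete data this guarantee is nearly free. Given a good score, split CP approaches the shortest possible set with a calibration sample whose size does not depend on the number of features.

With missing covariates, the uncertainty depends on which features are absent. Zaffran et al. (2023) therefore asked for coverage conditionally on the missingness pattern, or mask. Their CP-MDA-Exact method keeps the calibration rows that contain every feature visible in the test point, and such rows are exponentially rare. Their CP-MDA-Nested method keeps all rows, but hides test features and so loses information.

Fan et al. (2025) proposed to impute the calibration rows, apply the test mask, and correct the resulting shift with a likelihood ratio. Their sets are MCV when the ratio is known. The ratio, however, depends on the joint law of features that may never be observed together. This leaves open the question behind their proposal: *how much of the oracle's precision can be recovered from incomplete rows, if validity may not rest on the imputer being right?*

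We show that the answer comes from their impute-and-mask step, applied repeatedly.

**Contributions.**

- We give a correction by repeated imputation. It is MCV for every imputer and satisfies a dimension-free oracle inequality (Theorem 1).
- Our main result is a formula for the optimal length, with matching upper and lower bounds (Theorem 2). It determines exactly when the oracle length is attainable.
- For independent features, we identify the interactions that $n$ rows can exploit, up to a window between $\log n$ and $\log^2 n$ (Theorem 3).

The main tool is a closure property. Some functions of a complete row have a bounded unbiased estimator based on the masked row. After an arbitrarily small increase in the observation rate, Lipschitz functions of them have bounded, nearly unbiased estimators too, uniformly in the dimension.

## 2 Background

**Missing data notation.** The operator $\operatorname{mask}(x,M)$ replaces $x_j$ by NA whenever $M_j=1$. A mask has *rate* $q$ if its entries are independent and each feature is observed with probability $q$. All spaces are standard Borel.

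**Assumption 1.** The $n$ calibration rows and the test point are i.i.d. Masks have rate $q\in(0,1)$ and are independent of the covariates and the response. Calibration responses are observed. Scores and imputers are fixed before calibration.

Fix a test mask $m$. From now on $X$ denotes the $d$ features observed under $m$, and $X'$ the remaining ones. Let $P$ be the law of $(X,X',Y)$. Write $(\widetilde X^i,Y^i)$ for the masked calibration rows restricted to the columns of $X$.

**Mask-conditional validity.** Fix $\alpha\in(0,1)$. A possibly randomized method $\widehat C$ is *valid* if $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$ for every $P$. Under Assumption 1, MCV means validity for each $m$, and it implies marginal validity. A method is *aligned* if it ignores the calibration columns of $X'$. For a complete test point, every method is aligned.

**Length.** Sets are measured by a probability measure $\nu$ on the response space $\mathcal Y$, such as normalized counting measure or normalized Lebesgue measure on an interval. The next assumption is used only for statements about length.

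**Assumption 2.** Under $P$, the law of $Y$ given $(X,X')$ has a $\nu$-density bounded by $\Lambda\ge1$.

Let $p(x,y)\le\Lambda$ be the density of $Y$ given $X=x$. Norms and inner products refer to $\mu=P_X\otimes\nu$. A randomized set that excludes $y$ with probability $f(x,y)$ has miscoverage $\langle f,p\rangle$ and expected length $\operatorname{len}(f)=1-\int f\,d\mu$. For $u\in L^1(\mu)$, put

$$\mathcal L(u)=\inf\{\operatorname{len}(f):\ 0\le f\le1,\ \langle f,u\rangle\le\alpha\}.$$

Thus $\mathcal L(p)$ is the oracle length. Multiplying $f$ by $\alpha/(\alpha+\delta)$ gives, for $\delta\ge0$,

$$\langle f,u\rangle\le\alpha+\delta\ \Rightarrow\ \mathcal L(u)\le\operatorname{len}(f)+\frac\delta\alpha,\qquad\text{hence}\qquad|\mathcal L(u)-\mathcal L(v)|\le\frac{\|u-v\|_1}{\alpha}.\tag{1}$$

We study

$$L_n(P,q)=\inf\{\mathbb E_P\,\nu(\widehat C(X)):\ \widehat C\text{ valid and aligned}\},$$

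and the infimum $L_n^{\rm all}(P,q)\le L_n(P,q)$ over all valid methods. A method may be designed with full knowledge of $P$, but it must remain valid when that knowledge is wrong. Our lower bounds therefore hold even for a perfect predictor and a perfect imputer. They also apply to methods that are MCV over any larger class of mechanisms.

**Relationship to earlier MCV results.** Zaffran et al. (2024) prove hardness results for classes in which the mask may depend on the covariates or on the response. These results motivate the independence of mask and data. Under that independence, their CP-MDA-Nested$^\star$ has coverage $1-2\alpha$. Kong et al. (2025) obtain MCV from rows containing all the test features. Fan et al. (2026) give exact coverage for masks seen in calibration and approximate coverage for the others. Moayedikia (2026) pools masks under a quantile dominance condition and proves worst-case lower bounds for that class. None of these works identifies the shortest valid set at a given distribution.

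**Relationship to population recovery and noise stability.** Our proofs adapt ideas from several areas.

- Analytic extrapolation under erasures comes from lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).
- Adding noise and extrapolating back is the principle of SIMEX (Cook and Stefanski, 1994). Formula (2) below is an iterated bootstrap (Hall and Martin, 1988).
- Thresholds are selected by confidence bounds as in Bates et al. (2021). Squaring to obtain nonnegative approximants is standard; see Lee et al. (2026).
- Proposition 1 is a duality argument in the spirit of Juditsky and Nemirovski (2009) and of sandwiching in testable learning (Gollakota et al., 2023).
- For product laws, our criterion is the noise stability of Benjamini et al. (1999), and the closure property parallels the stable $\sigma$-field of Tsirelson (2004). Here the covariates need no product structure.

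## 3 Methodology

### 3.1 Nonlinear functions of an incomplete row

For a bounded function $g$ of a masked row, define

$$T_rg(x,y)=\mathbb E\,g(\operatorname{mask}(x,M),y),\qquad M\text{ of rate }r.$$

This *mask average* can be evaluated at the test point. If $r\le s$, keeping each observed entry with probability $r/s$ shows that $T_rg=T_sg'$ for some $g'$ with the same bound as $g$. We call this *thinning*. In particular, the mean of $T_rg$ can be estimated from the calibration rows whenever $r\le q$.

A mask average of a signed function may be negative, so its mean does not bound a miscoverage probability. We need to estimate nonlinear functions of it.

**Lemma 1 (products).** *Let $0<r<s<1$, $w=(s-r)/2$, and let $N\ge0$ be an integer. If $|g_1|,|g_2|\le1$, there is an explicit $G$ such that, at every point,*

$$|G|\le(2e/w)^N,\qquad|T_sG-T_rg_1\cdot T_rg_2|\le(1-w)^N.$$

**Lemma 2 (closure).** *Given $0<r<s<1$ and $B,N,L,\eta>0$, there is $B'$, depending only on these numbers, with the following property. Let $|g_1|,\dots,|g_N|\le B$. Let $\Psi:[-B,B]^N\times\mathcal Y\to[0,1]$ be measurable and $L$-Lipschitz in its first argument. Then some $G$ with $|G|\le B'$ satisfies, at every point,*

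$$|T_sG-\Psi(T_rg_1,\dots,T_rg_N,y)|\le\eta.$$

See Appendix A.1 for the proofs. Two independent masks of rate $r$ would estimate a product without bias, but they need not fit inside the observed entries. Two strongly correlated masks do fit, and we extrapolate in their correlation to zero. Neither lemma involves the law of the data or the dimension.

### 3.2 Conformal prediction by repeated imputation

An imputer $\Phi$ is a Markov kernel that completes a masked row, possibly using $y$. Write $\Phi v$ for the mean of $v$ over the completion. Then $K^\Phi=T_r\Phi$ is the transition operator of the chain "mask, then impute". The binomial theorem gives

$$v-(I-K^\Phi)^kv=T_rg,\qquad g=\sum_{j=1}^k(-1)^{j-1}\binom kj\,\Phi(K^\Phi)^{j-1}v,\qquad|g|\le2^k\sup|v|.\tag{2}$$

The case $k=1$ is ordinary multiple imputation. Each further term re-masks and re-imputes the row once more.

> **Algorithm 1: Re-impute and certify**
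>
> **Input:** a rate $r<q$; functions $1\ge f_1\ge\dots\ge f_J\ge0$ with $J\le n$, such as the indicators that a score exceeds increasing thresholds; functions $g_1,\dots,g_J$ of a masked row, bounded by $B\ge1$. The default $g_j$ is given by (2) with $v=\sqrt{f_j}$, and then $B=2^k$.
>
> 1. Set $w=\frac{q-r}2$, $\ \gamma=\frac{w}{4\log(2e/w)}$, $\ N=\big\lfloor\frac{\log n}{4\log(2e/w)}\big\rfloor$ and $\Delta=5B^2n^{-\gamma}$.
> 2. Put $h_j=T_rg_j$. Build the estimator $G_j$ of $h_j^2$ from Lemma 1, with $s=q$.
> 3. Let $\hat\jmath$ be the smallest $j$ with $\frac1n\sum_iG_j(\widetilde X^i,Y^i)+\Delta\le\alpha-\frac1n$. If there is none, output $\mathcal Y$.
> 4. Draw $U$ uniformly on $[0,1]$ and output $\widehat C(x)=\{y:h_{\hat\jmath}(x,y)^2\le U\}$.

**Theorem 1.** *Under Assumption 1:*

*(a) Algorithm 1 is valid for all inputs, and in particular for every imputer.*

*(b) Suppose Assumption 2 holds and $\max_j\|h_j-\sqrt{f_j}\|_2\le\rho$. For every $j$ with $\langle f_j,p\rangle\le\alpha-3\Lambda\rho-3\Delta$,*

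$$\mathbb E\,\nu(\widehat C(X))\le\operatorname{len}(f_j)+2\rho+1/n.$$

*(c) Suppose $\Phi$ samples from the conditionals of a law $Q$ of $(X,Y)$ with $\mu\le\Lambda'Q$. For the default $g_j$ one can take*

$$\rho=\sqrt{\Lambda'}\,\max_j\big\|(I-K^\Phi)^k\sqrt{f_j}\big\|_{L^2(Q)},$$

*which tends to zero as $k\to\infty$.*

See Appendix A.2 for the proof. Part (c) assumes a bounded likelihood ratio, as does the acceptance-rejection method of Fan et al. (2025). Here the ratio is never evaluated, and coverage survives if the assumption fails.

The number of rounds needed in (c) may grow with $d$. We show next that, for the ideal imputer, this slow convergence reflects an obstruction for every method.

### 3.3 The optimal length

Let $K_q$ be the mask-then-impute operator at rate $q$ when missing entries are drawn from their conditional law under $P_X$, without using $y$. It is an average of orthogonal projections of $L^2(\mu)$, so $0\preceq K_q\preceq I$. Define the *filtered density*

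$$p_{k,q}=p-(I-K_q)^kp.$$

The function $p_{1,q}$ is the average, over masks, of the conditional density of $Y$ given the unmasked features. Later iterates refit the residual: $p_{k+1,q}=p_{k,q}+K_q(p-p_{k,q})$. The filter keeps the spectral components of $p$ with eigenvalue well above $1/k$ and removes those well below.

The first step is that every valid method is dominated by a mask average.

**Proposition 1.** *Under Assumptions 1 and 2, let $\widehat C$ be valid and put $\varphi(x,y)=\mathbb P_P(y\notin\widehat C(x))$. There is a function $g$ of the whole masked row, with $|g|\le n+1$, such that $h=T_qg$ satisfies*

$$h(x,x',y)\ge\varphi(x,y)\quad P_{X,X'}\otimes\nu\text{-a.e.},\qquad\mathbb E_Ph=\alpha.$$

The next two propositions are finite-sample bounds under Assumptions 1 and 2. Their constants depend only on $\alpha$, $\Lambda$ and the parameters listed, and not on $d$ or $P$.

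**Proposition 2 (lower bound).** *Given $q<s<1$, $n$ and $\varepsilon>0$, there is $k_0$ such that*

$$L_n(P,q)\ge\mathcal L(p_{k,s})-\varepsilon\qquad\text{for all }k\ge k_0.$$

*If $X$ and $X'$ are independent under $P$, the same holds for $L_n^{\rm all}$.*

**Proposition 3 (upper bound).** *Given $0<r<q$, $B$ and $\varepsilon>0$, there are $C$ and $k_1$ with the following property. Let $\mathcal G$ be a finite library of functions of a masked row, bounded by $B$, and let $n\ge C\log(2|\mathcal G|)$. One valid aligned method, built from $\mathcal G$, satisfies for all $P$ and all $k\ge k_1$*

$$\mathbb E_P\,\nu(\widehat C(X))\le\mathcal L(p_{k,q})+\frac2\alpha\min_{g\in\mathcal G}\|T_rg-p_{k,q}\|_1+\varepsilon.$$

This method does not need to know $P$. Its library only has to approximate the filtered density.

To isolate what does not depend on the dimension, consider a sequence of problems $P_i$ with a common $\Lambda$. Their dimensions, spaces and test masks are arbitrary. Put

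$$e_{i,k}(r)=\langle p_i,(I-K_r)^kp_i\rangle\in[0,\Lambda],$$

which is nonincreasing in $k$. Call the sequence *regular* if $e_k(r)=\lim_ie_{i,k}(r)$ exists for all $k$ and all rational $r\in(0,1)$. By a diagonal argument, every sequence has a regular subsequence.

The limit $e(r)=\lim_ke_k(r)$ is the squared norm of the part of $p_i$ whose eigenvalues escape to zero. We call it the *lost energy*. A rate $q$ is *critical* if the left and right limits of $e$ at $q$ differ. Otherwise $e(q)$ denotes their common value.

**Theorem 2.** *Let $(P_i)$ be regular and satisfy Assumptions 1 and 2. Then $e$ is nonincreasing, so at most countably many rates are critical. At every other rate $q$:*

*(a) For every $\alpha\in(0,1)$,*

$$\lim_{n,k\to\infty}\ \limsup_{i\to\infty}\ \Big|\,L_n(P_i,q)-\mathcal L\big(p_i-(I-K_q)^kp_i\big)\Big|=0.$$

*(b) The oracle length is attainable at every level, meaning that $\lim_n\limsup_i|L_n(P_i,q)-\mathcal L(p_i)|=0$ for all $\alpha$, if and only if $e(q)=0$.*

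*If the test point is complete, or if $X$ and $X'$ are independent, both statements also hold for $L_n^{\rm all}$.*

See Appendices A.3 to A.5 for the proofs. Nothing is assumed about smoothness, sparsity or the dependence among the coordinates of $X$.

**Remark 1.** The lower bound is consistent with Theorems 1 and 2 of Fan et al. (2025), because their exact likelihood ratio changes with the unknown law. If the ratio is estimated, count the rows used for that purpose in $n$. For a complete test point, the resulting procedure then either obeys Proposition 2 or fails to be MCV for some distribution.

### 3.4 Impact of the sample size

Suppose the features are independent. Let $p=\sum_Sp_S$ be the Hoeffding (functional ANOVA) decomposition in $x$, with $y$ held fixed. Write $p^{\le D}=\sum_{|S|\le D}p_S$.

**Theorem 3.** *Let Assumption 1 hold. Suppose the coordinates of $(X,X')$ are independent under $P$, and the density of $Y$ given $(X,X')$ lies in $[1/\Lambda,\Lambda]$. For every $\varepsilon>0$ there are $0<c<1<C$, depending only on $(\alpha,q,\Lambda,\varepsilon)$, such that for all $n\ge C$, all dimensions and all test masks,*

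$$\big|L_n^{\rm all}(P,q)-\mathcal L(p^{\le\log n})\big|\le\varepsilon+\frac2\alpha\big\|p^{\le C\log^2n}-p^{\le c\log n}\big\|_2 .$$

*The same holds for $L_n$.*

See Appendix A.6 for the proof. Independence is assumed only of the law at which length is measured. The methods remain valid for all laws.

**Remark 2 (unknown rates).** Suppose the entries of column $j$ are observed independently with an unknown probability $q_j$. Draw independent $N_j\sim\operatorname{Bin}(n,q)$, and keep $N_j$ uniformly chosen observed entries in column $j$. Run any valid aligned method, but output $\mathcal Y$ if some column has too few entries.

This procedure is valid. On failure, imagine a uniform $N_j$-subset of each deficient column being revealed. The resulting masks have rate exactly $q$, and the actual output contains the output based on them. If all $q_j\ge q+\kappa$, Hoeffding's inequality bounds the failure probability, and hence the added length, by $de^{-n\kappa^2}$.

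## 4 Examples

**Index models with dependent features.** Let $p(x,y)=\Psi(\beta_1^\top x,\dots,\beta_N^\top x,y)$, where $0\le\Psi\le\Lambda$ is Lipschitz in its first $N$ arguments. Suppose that $N$, the Lipschitz constant, $\mathbb E(\beta_\ell^\top X)^2$ and $\sum_j\beta_{\ell j}^2\,\mathbb EX_j^2$ stay bounded along a regular sequence.

Each index is the mask average of $r^{-1}\sum_{j\text{ observed}}\beta_{\ell j}x_j$, which has a bounded second moment. Truncating this estimator at $B$ changes its mask average by $O(1/B)$ in $L^1$. Lemma 2 and inequality (4) below then give $e\equiv0$. The oracle length is therefore attainable at every rate, however dense the coefficients are and however the features depend on each other. CP-MDA-Exact retains only $nq^d$ rows on average in this setting.

**A signal that is partly lost.** Let $X$ be uniform on $\{\pm1\}^d$ with $d$ odd, and let $\nu$ be uniform on $\{\pm1\}$. Take

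$$p(x,y)=1+y\Big(a\operatorname{Maj}(x)+b\prod_jx_j\Big),\qquad a,b\ge0,\quad a+b\le1.$$

Majority is noise stable (Benjamini et al., 1999), while the product has eigenvalue $q^d$. As $d\to\infty$, the optimal length is the oracle length of the model with $b=0$. When $a=0$ and $b=1$, the oracle length is $(1-\alpha)/2$. The optimal valid length is $1-\alpha$, the same as ignoring $X$.

**A critical rate.** Let $Y$ be a uniform bit, and let the features be its shares in a threshold scheme with threshold $\lceil\tau d\rceil$ (Shamir, 1979). Then $p-1$ is an eigenfunction of $K_q$ with eigenvalue $\mathbb P(\operatorname{Bin}(d,q)\ge\tau d)$. The limiting optimal length is $1-\alpha$ for $q<\tau$ and $(1-\alpha)/2$ for $q>\tau$. So critical rates do occur.

## 5 Conclusion and future works

Under independent missingness, the cost of distribution-free mask-conditional coverage is determined by the spectrum of the mask-then-impute chain. A valid method can use the part of the conditional density that the chain retains. It cannot use the rest, even with a perfect imputer.

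Several questions remain. The constants in Propositions 2 and 3 are dimension-free but very large. We have treated mask averages as exactly computable and have run no experiments. Theorem 3 leaves a window between $\log n$ and $\log^2n$. Finally, we have not determined the optimal length at a critical rate, for dependent mask entries, or for non-aligned methods when $X'$ depends on $X$.

## References

- Bates, S., Angelopoulos, A., Lei, L., Malik, J., Jordan, M. (2021). Distribution-free, risk-controlling prediction sets. *J. ACM* 68.
- Benjamini, I., Kalai, G., Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.
- Cook, J., Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89.
- Eskenazis, A., Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Relat. Fields* 178.
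- Fan, J., Park, J., Vo, T. P. T., Brunel, N. (2025). Mask-conditional conformal prediction: valid uncertainty for all missing data mechanisms. arXiv:2512.14221.
- Fan, J., Park, J., Vo, T. P. T., Brunel, N. (2026). Beyond imputation: mask-adaptive conformal prediction via tree embeddings on general missing data mechanisms. arXiv:2611.01724.
- Fan, K. (1953). Minimax theorems. *PNAS* 39.
- Gollakota, A., Klivans, A., Kothari, P. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.
- Hall, P., Martin, M. (1988). On bootstrap resampling and iteration. *Biometrika* 75.
- Juditsky, A., Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.
- Kong, J., Liu, Y., Yang, G. (2025). Fair conformal prediction for incomplete covariate data. arXiv:2504.12582.
- Lee, J. H., Mehrotra, A., Zampetakis, M. (2026). A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072.
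- Moayedikia, A. (2026). Conformal prediction with nested modality masks. arXiv:2612.02928.
- Moitra, A., Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Polyanskiy, Y., Suresh, A. T., Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Shamir, A. (1979). How to share a secret. *Commun. ACM* 22.
- Tsirelson, B. (2004). Nonclassical stochastic flows and continuous products. *Probab. Surveys* 1.
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zaffran, M., Dieuleveut, A., Josse, J., Romano, Y. (2023). Conformal prediction with missing values. *ICML*.
- Zaffran, M., Josse, J., Romano, Y., Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemmas 1 and 2

**Lemma 3 (extrapolation).** *Let $t_1,\dots,t_N\in(0,1)$ be equally spaced with gap $w/N$, where $0<w\le1$. Let $z\in[0,1)$ differ from all of them. There are real $c_j$ with $\sum_j|c_j|\le(2e/w)^N$ and*

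$$\Big|z^\ell-\sum_jc_jt_j^\ell\Big|\le\prod_j\frac{|z-t_j|}{1-zt_j}\qquad\text{for all integers }\ell\ge0\quad(0^0=1).$$

*Proof.* Let $b(\zeta)=\prod_j(\zeta-t_j)/(1-t_j\zeta)$, and let $b_j$ be this product without its $j$th factor. Consider

$$\frac1{2\pi i}\oint_{|\zeta|=1}\zeta^\ell\,\frac{b(z)}{b(\zeta)}\,\frac{1-z^2}{(\zeta-z)(1-z\zeta)}\,d\zeta.$$

On the circle $|b|=1$, and the last fraction times $d\zeta/2\pi i$ is the Poisson probability measure of $z$. The integral therefore has modulus at most $|b(z)|$. By residues it equals $z^\ell-\sum_jc_jt_j^\ell$, where

$$c_j=\frac{(1-z^2)(1-t_j^2)}{(1-zt_j)^2}\cdot\frac{b_j(z)}{b_j(t_j)}.$$

The first fraction and $|b_j(z)|$ are at most 1. Also $|b_j(t_j)|\ge(w/N)^{N-1}(j-1)!\,(N-j)!$. Hence $\sum_j|c_j|\le(2N/w)^{N-1}/(N-1)!\le(2e/w)^N$. ∎

*Proof of Lemma 1.* For $N=0$ take $G=0$. Otherwise let $t\in[1-2w,1]$, and let $M^1$ have rate $r$. Form $M^2$ by copying each entry of $M^1$ with probability $t$ and resampling it otherwise. A coordinate is observed in at least one of the two masks with probability

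$$r+(1-t)r(1-r)\le r+2w=s.$$

So the pair can be generated inside a mask of rate $s$. Independently for each observed coordinate, assign the states "both", "first only" and "second only" with their target probabilities divided by $s$. All other coordinates get the state "neither".

Let $G_t$ be the mean of $g_1(\operatorname{mask}(x,M^1),y)\,g_2(\operatorname{mask}(x,M^2),y)$ over this assignment. It is a function of the row masked at rate $s$, and $|G_t|\le1$.

Fix $(x,y)$. Expand $M\mapsto g_i(\operatorname{mask}(x,M),y)$ in the orthonormal basis of products of standardized mask entries at rate $r$, with coefficients $\hat g_i(S)$. Corresponding entries of $M^1$ and $M^2$ have correlation $t$, so

$$T_sG_t(x,y)=\sum_St^{|S|}\hat g_1(S)\hat g_2(S).$$

The term $S=\emptyset$ is $T_rg_1\cdot T_rg_2$. By Cauchy–Schwarz, $\sum_S|\hat g_1(S)\hat g_2(S)|\le1$. Apply Lemma 3 with $z=0$ and $t_j=1-w-jw/N$, and set $G=\sum_jc_jG_{t_j}$. The error is at most $\prod_jt_j\le(1-w)^N$. ∎

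*Proof of Lemma 2.* We first approximate monomials in the $T_rg_i$. We use induction on the degree, for all $s>r$ and $\eta>0$ at once. Degrees 0 and 1 follow from thinning.

Put $r'=(r+s)/2$. By induction, a monomial of degree $\ell$ is within $\eta/(2B)$ of some $T_{r'}G_1$, where the bound on $G_1$ depends only on $(\ell,r,s,B,\eta)$. Write $T_rg_i=T_{r'}g_i'$ by thinning. Lemma 1 at rates $r'<s$, after rescaling, approximates $T_{r'}G_1\cdot T_{r'}g_i'$ within $\eta/2$. This handles degree $\ell+1$.

Now replace $\Psi(\cdot,y)$ by its Bernstein polynomial on $[-B,B]^N$, with uniform error $\eta/2$. The degree and the size of the coefficients are bounded in terms of $(B,N,L,\eta)$. The coefficients are measurable functions of $y$ alone, so they commute with $T_s$. Approximate each monomial closely enough and sum. ∎

### A.2 Proof of Theorem 1

Lemma 1 gives $|G_j|\le B^2n^{1/4}$ and $|T_qG_j-h_j^2|\le B^2(1-w)^N\le2B^2n^{-\gamma}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all $J$ sample means are within

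$$B^2n^{-1/4}\sqrt{2\log(2n^2)}\le3B^2n^{-\gamma}$$

of their expectations. Here we used $\gamma<1/16$. On this event $E$, each sample mean is within $\Delta$ of $\mathbb E_Ph_j^2$.

(a) On $E$, either the output is $\mathcal Y$, or its miscoverage given the data is $\mathbb E_P\min(1,h_{\hat\jmath}^2)\le\alpha-1/n$. The complement of $E$ adds at most $1/n$.

(b) The hypothesis forces $\rho\le1$. Therefore

$$\mathbb E_Ph_j^2\le\big(\sqrt{\langle f_j,p\rangle}+\sqrt\Lambda\rho\big)^2\le\langle f_j,p\rangle+3\Lambda\rho\le\alpha-3\Delta.$$

Since $1/n\le\Delta$, the index $j$ passes step 3 on $E$. Hence $\hat\jmath\le j$ and $f_{\hat\jmath}\ge f_j$. The map $v\mapsto\min(1,v^2)$ is 2-Lipschitz. So on $E$ the expected length given the data is at most $\operatorname{len}(f_{\hat\jmath})+2\rho\le\operatorname{len}(f_j)+2\rho$. Off $E$ it is at most 1.

(c) By (2), $\sqrt{f_j}-h_j=(I-K^\Phi)^k\sqrt{f_j}$, and $\mu\le\Lambda'Q$ gives the bound. On $L^2(Q)$, the operator $K^\Phi$ is an average of orthogonal projections in which the identity has weight at least $r^d$. Thus $\|I-K^\Phi\|\le1-r^d$. ∎

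We record a consequence. Suppose $0\le f\le1$, $\langle f,p\rangle\le\alpha+\delta$ with $\delta\ge0$, $|g|\le B$ and $\|T_rg-\sqrt f\|_2\le\rho$. Then

$$L_n(P,q)\le\operatorname{len}(f)+(\delta+5\Lambda\rho+4\Delta)/\alpha.\tag{3}$$

To see this, put $\theta=(\alpha-3\Lambda\rho-3\Delta)/(\alpha+\delta)$. If $\theta\le0$, the right side of (3) is at least 1. Otherwise apply (b) with $J=1$ to $\theta f$ and $\sqrt\theta\,g$.

### A.3 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Put $\bar\mu=P_{X,X'}\otimes\nu$. A tilde over a law denotes the law of its masked row. Let $P'\ll\bar\mu$ be a probability measure. The method is valid under $P'$. Changing the law of the calibration rows from $\widetilde P'$ to $\widetilde P$ therefore gives

$$\mathbb E_{P'}\varphi\le\alpha+n\,d_{TV}(\widetilde P',\widetilde P)=\alpha+\max_{0\le g\le n}\big(\mathbb E_{P'}T_qg-\mathbb E_PT_qg\big).$$

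Thus $\sup_{P'}\min_gF(P',g)\le\alpha$, where $F(P',g)=\mathbb E_{P'}(\varphi-T_qg)+\mathbb E_PT_qg$.

The minimax theorem of K. Fan (1953) allows the two operations to be exchanged when $g$ ranges over a compact convex set, $P'$ ranges over a convex set, and $F$ is affine in each argument and continuous in $g$. These conditions hold for the weak\* topology of $L^\infty$ of the masked law of $\bar\mu$, because $\widetilde P$ and $\widetilde P'$ have densities with respect to that law.

So one $g$ satisfies $F(P',g)\le\alpha$ for all $P'\ll\bar\mu$. This means that $\varphi\le T_qg+\alpha-\mathbb E_PT_qg$ almost everywhere. Replace $g$ by $g+\alpha-\mathbb E_PT_qg$. ∎

We also need a spectral estimate. View $T_s$ as an operator from $L^2$ of the masked law of $\mu$ to $L^2(\mu)$. Its adjoint is conditional expectation given the masked row, so $K_s=T_sT_s^*$. It follows that $\|(I-K_s)^kT_s\|^2\le\max_{\lambda\in[0,1]}\lambda(1-\lambda)^{2k}\le1/(2k+1)$, and hence

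$$\|(I-K_s)^kT_sG\|_2\le\frac{\sup|G|}{\sqrt{2k+1}}.\tag{4}$$

*Proof of Proposition 2.* An aligned method is a method for the problem in which $X'$ is absent. It therefore suffices to treat a general method with $X$ independent of $X'$.

Take $h$ from Proposition 1 and put $\psi=\min(1,h_+)$. Since $h\ge\varphi\ge0$ almost everywhere, we have $\psi\ge\varphi$ almost everywhere and $\mathbb E_P\psi\le\alpha$. With independent copies $X'_1,\dots,X'_N$ of $X'$, define

$$f(x,y)=\mathbb E\min_{j\le N}\psi(x,X'_j,y).$$

By independence, $f\ge\varphi$ holds $\mu$-a.e.

When $(X,X',Y)\sim\bar\mu$, the value $\psi(X,X',Y)$ is exchangeable with the $N$ values $\psi(X,X'_j,Y)$. It is strictly the smallest with probability at most $1/(N+1)$. Under $P\le\Lambda\bar\mu$, this probability is at most $\Lambda/(N+1)$. Consequently

$$\operatorname{len}(f)\le\mathbb E_P\,\nu(\widehat C(X)),\qquad\langle f,p\rangle\le\alpha+\frac\Lambda{N+1}.\tag{5}$$

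For fixed $x'$, averaging $g$ over the mask of $x'$ shows that $h(\cdot,x',\cdot)=T_qg_{x'}$ with $|g_{x'}|\le n+1$. Apply Lemma 2 at rates $q<s$ to the minimum of $N$ clipped mask averages. Then use (4) and average over the $X'_j$. This gives $\|(I-K_s)^kf\|_2\le2\eta$ for all $k\ge k_0(n,N,\eta,q,s)$. Hence

$$\langle f,p_{k,s}\rangle=\langle f,p\rangle-\langle(I-K_s)^kf,p\rangle\le\alpha+\frac\Lambda{N+1}+2\Lambda\eta.$$

Choose $N$ and $\eta$ so that the excess over $\alpha$ is at most $\alpha\varepsilon$, and apply (1). ∎

### A.4 Proof of Proposition 3

For $\eta>0$, let $\chi_\tau(v)=\min(1,(\tau-v)_+/\eta)$, with $\chi_\infty=1$.

**Lemma 4 (soft thresholds).** *For every $u\in L^1(\mu)$ there is $\tau\in(0,\infty]$ such that $f=\chi_\tau(u)^2$ satisfies $\langle f,u\rangle\le\alpha$ and $\operatorname{len}(f)\le\mathcal L(u)+\eta/\alpha$. If $|u|\le B$, one can take $\tau\le B+\eta$.*

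*Proof.* If $\int u\,d\mu\le\alpha$, take $\tau=\infty$. Otherwise $\langle\chi_\tau(u)^2,u\rangle$ is continuous in $\tau$, is nonpositive at $\tau=0$, and exceeds $\alpha$ for large $\tau$. Choose $\tau>0$ at which it equals $\alpha$.

Let $u'=\tau$ on $\{\tau-\eta<u<\tau\}$ and $u'=u$ elsewhere. Then $0\le u'-u\le\eta$, so $\langle f,u'\rangle\ge\alpha$. For any $0\le f'\le1$ we have $(f'-f)(u'-\tau)\ge0$ pointwise. If also $\langle f',u'\rangle\le\alpha$, then

$$\tau\int(f'-f)\,d\mu\le\langle f'-f,u'\rangle\le0.$$

Thus $\operatorname{len}(f)\le\mathcal L(u')\le\mathcal L(u)+\eta/\alpha$ by (1). When $|u|\le B$, all $\tau\ge B+\eta$ give the same $f$. ∎

*The method.* We may assume $\varepsilon\le1$. Set $\eta=\alpha\varepsilon/(16\Lambda)$. The candidates are the exclusion functions $\theta\chi_\tau(T_rg)^2$, with

$$g\in\mathcal G,\qquad\theta\in\eta\mathbb Z\cap[0,1],\qquad\tau\in\eta^2\mathbb Z\cap[0,B+1].$$

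By Lemma 2, each candidate is within $\eta$ of some $T_qG$, with a common bound on $G$. Compute

$$\hat a=\frac1n\sum_iG(\widetilde X^i,Y^i),\qquad\hat\ell=1-\frac1n\sum_i\int G(\widetilde X^i,y)\,d\nu(y).$$

Among the candidates with $\hat a\le\alpha-3\eta$, use one that minimizes $\hat\ell$. Output $\mathcal Y$ if there is none.

*Validity.* Take $C$ large and $n\ge C\log(2|\mathcal G|)$. Under any $P$, Hoeffding's inequality gives an event $E$ of probability at least $1-\eta$ on which every $\hat a$ and $\hat\ell$ is within $2\eta$ of the candidate's miscoverage and length. The overall miscoverage is at most $(\alpha-\eta)+\eta=\alpha$.

*Length.* Fix $g\in\mathcal G$. Put $u=T_rg$ and $D=\|u-p_{k,q}\|_1$, and take $f$ from Lemma 4. Lemma 2 and (4) give $\|(I-K_q)^kf\|_2\le2\eta$ for all $k\ge k_1$. Therefore

$$\langle f,p\rangle=\langle f,u\rangle+\langle f,p_{k,q}-u\rangle+\langle(I-K_q)^kf,p\rangle\le\alpha+D+2\Lambda\eta.$$

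Round $\tau$ down to its grid, which lowers $f$ by at most $2\eta$. Let $\theta$ be $(\alpha-5\eta)/(\alpha+D+2\Lambda\eta)$, rounded down to its grid. The resulting candidate has miscoverage at most $\alpha-5\eta$, so it is admitted on $E$. Its length is at most $\operatorname{len}(f)+2\eta+(1-\theta)$, and $1-\theta\le(D+2\Lambda\eta+5\eta)/\alpha+\eta$.

Selection by $\hat\ell$ adds at most $4\eta$, and the complement of $E$ adds at most $\eta$. The expected length is therefore at most

$$\mathcal L(u)+\frac{D+16\Lambda\eta}\alpha\le\mathcal L(p_{k,q})+\frac{2D}\alpha+\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 2

The proof is an energy increment argument. We omit the index $i$ on densities.

*Step 1: an energy identity.* Let $r\le s$. By (2) and thinning, $p_{k,r}=T_sG$ with $|G|\le2^k\Lambda$. Put $a=p-p_{k,r}$ and $b=p-p_{k',s}$. Then $\|a\|_2^2=e_{i,2k}(r)$, $\|b\|_2^2=e_{i,2k'}(s)$, and

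$$\langle a,b\rangle=e_{i,k'}(s)-\langle(I-K_s)^{k'}p_{k,r},p\rangle.$$

By (4),

$$\|p_{k,r}-p_{k',s}\|_2^2=e_{i,2k}(r)+e_{i,2k'}(s)-2e_{i,k'}(s)+R,\qquad|R|\le\frac{2^{k+1}\Lambda^2}{\sqrt{2k'+1}}.\tag{6}$$

The left side is nonnegative. Take $s$ rational, let $i\to\infty$ and then $k'\to\infty$, and use $e_{i,k}\ge e_{i,2k}$. This gives

$$\liminf_ie_{i,k}(r)\ge e(s)\qquad\text{for all }k\text{ and all real }r\le s.\tag{7}$$

In particular, $e$ is nonincreasing.

*Step 2: the filtered densities stabilize.* Let $q$ be non-critical and $\varepsilon>0$. Choose rationals $r<q<s$ and then $k$ such that $e_{2k}(r)-e(s)<\varepsilon^2$. Let $t\in\{q,s\}$. Apply (6) to the rates $r\le t$, use $e_{i,2k'}\le e_{i,k'}$, and apply (7) to $t\le s$. We obtain $k_2$ such that

$$\limsup_i\|p_{k,r}-p_{k',t}\|_2\le\varepsilon\qquad\text{for all }k'\ge k_2,\ t\in\{q,s\}.\tag{8}$$

*Step 3: part (a).* Put $\ell_i=\mathcal L(p_{k,r})$. By (2), $p_{k,r}=T_rg$ with $|g|\le2^k\Lambda$. Apply Proposition 3 to the library $\{g\}$, with $k'\ge\max(k_1,k_2)$ rounds. Together with (1) and (8), it gives $n_0$ such that

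$$\limsup_i\big(L_n(P_i,q)-\ell_i\big)\le3\varepsilon/\alpha+\varepsilon\qquad\text{for all }n\ge n_0.$$

For each $n$, Proposition 2 with $k'\ge\max(k_0,k_2)$ rounds gives

$$\liminf_i\big(L_n(P_i,q)-\ell_i\big)\ge-\varepsilon/\alpha-\varepsilon.$$

Using (8) once more, $\limsup_i|L_n(P_i,q)-\mathcal L(p_{k',q})|\le5\varepsilon/\alpha$ for all $n\ge n_0$ and $k'\ge k_2$. This proves (a). Under the stated conditions, Proposition 2 also bounds $L_n^{\rm all}\le L_n$ from below, so (a) holds for $L_n^{\rm all}$ too.

*Step 4: part (b).* Suppose $e(q)=0$. Then $e(s)=0$ in Step 2, so $\lim_i\|p-p_{k,r}\|_2^2=e_{2k}(r)<\varepsilon^2$. Hence $\limsup_i|\ell_i-\mathcal L(p)|\le\varepsilon/\alpha$, and Step 3 shows that the oracle length is attained.

Conversely, suppose it is attained at every level. Write $\mathcal L_\beta$ for $\mathcal L$ at level $\beta$, and put $A(u,t)=\int(t-u)_+\,d\mu$. Since $A(u,t)\ge\int f(t-u)\,d\mu$ for all $0\le f\le1$,

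$$A(u,t)\ge t(1-\mathcal L_\beta(u))-\beta\qquad(t\ge0).$$

Fix an integer $J\ge2$ and $t\in[0,\Lambda]$, and let $f=\mathbf 1\{p<t\}$. The function $(1-1/J)f$ is feasible for $p$ at some level $\beta\in\{1/J,\dots,1-1/J\}$ with $\beta\le\langle f,p\rangle+1/J$. At this level, $t(1-\mathcal L_\beta(p))-\beta\ge A(p,t)-2\Lambda/J$. So, for every $k$ and uniformly in $t\in[0,\Lambda]$,

$$A(p_{k,q},t)\ge A(p,t)-\frac{2\Lambda}J-\Lambda D_{i,k},\qquad D_{i,k}=\max_{1\le j<J}\big|\mathcal L_{j/J}(p_{k,q})-\mathcal L_{j/J}(p)\big|.$$

By hypothesis and part (a), $\lim_k\limsup_iD_{i,k}=0$.

Every $u\in L^2(\mu)$ with mean 1 satisfies

$$\|u\|_2^2-1=2\int_{\mathbb R}\big(A(u,t)-(t-1)_+\big)\,dt,$$

and the integrand is nonnegative. Both $p$ and $p_{k,q}$ have mean 1 for $k\ge1$. For $u=p$, the integrand vanishes outside $[0,\Lambda]$. Hence

$$e_{i,k}(q)\le2e_{i,k}(q)-e_{i,2k}(q)=\|p\|_2^2-\|p_{k,q}\|_2^2\le2\Lambda^2(2/J+D_{i,k}).$$

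By (7), $\liminf_ie_{i,k}(q)\ge e(q)$. Letting $i$, $k$ and $J$ tend to infinity in turn gives $e(q)=0$. ∎

### A.6 Proof of Theorem 3

For independent features, $K_tu=\sum_St^{|S|}u_S$ for $t\in[0,1]$. Let $(X,Y)\sim\mu$, and obtain $X^\delta$ by resampling each coordinate of $X$ with probability $\delta$. Define

$$\mathcal E_\delta(u)=\langle u,u-K_{1-\delta}u\rangle=\tfrac12\mathbb E\big(u(X,Y)-u(X^\delta,Y)\big)^2=\sum_S\big(1-(1-\delta)^{|S|}\big)\|u_S\|_2^2.$$

For $D\ge1/\delta$ and $L$-Lipschitz $\chi$, these expressions give

$$\|u-K_{1-\delta}u\|_2^2\le\mathcal E_\delta(u),\qquad\|u-u^{\le D}\|_2^2\le2\mathcal E_\delta(u),\qquad\mathcal E_\delta(\chi\circ u)\le L^2\mathcal E_\delta(u).\tag{9}$$

Write $D_1=c\log n$, $D_2=C\log^2n$ and $W=\|p^{\le D_2}-p^{\le D_1}\|_2$.

*Lower bound.* Take any valid method, and let $h,\psi,f$ be as in the proof of Proposition 2. We first work with all coordinates $(X,X')$ under $\bar\mu$. Since $h\ge0$ almost everywhere and the density is at least $1/\Lambda$, we have $\|h\|_1\le\Lambda\mathbb E_Ph\le\Lambda$.

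Let $\eta\in(0,1)$ and $D=\lceil2\log((n+1)/\eta)/\log(1/q)\rceil$. The operator $T_qT_q^*=K_q$ is at most $q^D$ on components of order above $D$. Thus

$$\|h-h^{\le D}\|_2\le(n+1)q^{D/2}\le\eta.$$

The function $t\mapsto\langle\psi,K_th^{\le D}\rangle$ is a polynomial of degree at most $D$. It is bounded by $2\Lambda$ on $[0,1]$, because $K_t$ contracts $L^1$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $4\Lambda D^2$. (See Eskenazis and Ivanisvili, 2020, for this use of the inequality.) With $\delta=\eta/(4\Lambda D^2)$ we obtain

$$\langle\psi,h-K_{1-\delta}h\rangle\le3\eta.$$

The left side is half the expected product of the increments of $\psi$ and of $h$ under resampling. Since $\psi$ is a nondecreasing 1-Lipschitz function of $h$, it is at least $\mathcal E_\delta(\psi)$.

The squared increment of a minimum is at most the sum of the squared increments of its terms. By the Hoeffding expansion, resampling only $X$ gives no more energy than resampling $(X,X')$. With Jensen's inequality, these facts give $\mathcal E_\delta(f)\le3N\eta$. If $D_2\ge1/\delta$, then (5) and (9) yield

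$$\langle f,p^{\le D_2}\rangle\le\alpha+\frac\Lambda{N+1}+\Lambda\sqrt{6N\eta}.$$

Choose $N$ and then $\eta$ so that the excess over $\alpha$ is at most $\alpha\varepsilon$. Since $1/\delta=O(\log^2n)$, a large $C$ ensures $D_2\ge1/\delta$. By (1) and (5),

$$L_n^{\rm all}(P,q)\ge\mathcal L(p^{\le D_2})-\varepsilon.\tag{10}$$

*Upper bound.* We choose the parameters anew. Assume $\varepsilon\le1$, and put $\eta=\alpha\varepsilon/(28\Lambda)$. Take $c\le\eta^4/\Lambda$, and $n$ so large that $D_1\ge1$. Apply Lemma 4 to $u=p^{\le D_1}$, and set $v=\chi_\tau(u)$ and $f=v^2$.

Let $\delta=\eta^4/(\Lambda D_1)$, so that $1/\delta\le\log n\le D_2$. Then $\mathcal E_\delta(u)\le\delta D_1\|p\|_2^2\le\eta^4$. By (9), $\mathcal E_\delta(v)\le\eta^2$ and $\mathcal E_\delta(f)\le4\eta^2$. Hence

$$\langle f,p\rangle=\langle f,u\rangle+\langle f,p^{\le D_2}-u\rangle+\langle f-f^{\le D_2},p\rangle\le\alpha+W+3\Lambda\eta.$$

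Put $r=q/2$ and $N=\lceil\delta^{-1}\log(1/\eta)\rceil$. Apply Lemma 3 with $t_j=jr/N$ and $z=1-\delta>r$. Each factor $(z-t_j)/(1-zt_j)$ is at most $z$, so the extrapolation error is at most $z^N\le\eta$ at every order. Together with (9),

$$\Big\|v-\sum_jc_jK_{t_j}v\Big\|_2\le2\eta.$$

Each $K_{t_j}v$ is the mask average, at rate $t_j\le r$, of a function bounded by 1. By thinning, the sum equals $T_rg$ with $|g|\le B=(2e/r)^N$.

Since $N\le1+c\Lambda\eta^{-4}\log(1/\eta)\log n$, a small enough $c$ gives $B^2\le(2e/r)^2n^{\gamma/2}$. Then $4\Delta\le\alpha\varepsilon/2$ for $n\ge C$, after enlarging $C$. Inequality (3) with $\rho=2\eta$ and Lemma 4 give

$$L_n(P,q)\le\mathcal L(p^{\le D_1})+\frac{W+14\Lambda\eta+4\Delta}\alpha\le\mathcal L(p^{\le D_1})+\frac W\alpha+\varepsilon.\tag{11}$$

Finally, by (1) and orthogonality, both $\mathcal L(p^{\le D_1})$ and $\mathcal L(p^{\le D_2})$ are within $W/\alpha$ of $\mathcal L(p^{\le\log n})$. The theorem follows from (10), (11) and $L_n^{\rm all}\le L_n$. ∎
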